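\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Age of Actuated Information as a Waiting Time: Short Proofs for Bernoulli Actuation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the formulas of Nikkhah, Ephremides, and Pappas for the average \emph{Age of Actuated Information (AoAI)} and the average \emph{Age of Actuation (AoA)}. In their model, data packets and opportunities to act arrive as independent Bernoulli processes. We cover all four of their scenarios: an infinite queue with a controller under FCFS or preemptive LCFS, and a single-packet buffer with either a controller or a unit battery. The infinite queue is assumed stable, except for the AoAI under LCFS, where stability is unnecessary. By a known identity, a stationary age is distributed as a forward waiting time. For the AoAI, we evaluate this waiting time by counting the opportunities that are still needed after the next packet arrives. The count takes a few lines in each scenario, and the only Markov chains to solve are the birth--death chains of the backlog. A similar count reduces the stationary distribution of the packet ages in the stable FCFS queue from a double binomial sum to a single product.
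\end{abstract}

\section{Introduction}
A receiver that drives an actuator may hold a fresh update and still be unable to use it, because it lacks permission or energy. The Age of Information (AoI) does not register this wait. Two metrics that do register it are the \emph{Age of Actuation (AoA)}, which is the time since the last action \cite{aoa}, and the \emph{Age of Actuated Information (AoAI)}, which is the age of the freshest packet acted upon \cite{conf,source}.

Nikkhah, Ephremides, and Pappas \cite{source} determined the averages of both metrics in four discrete-time scenarios. Their central result is the set of AoAI formulas in \cite[Theorem~2]{source}. Their derivations make the age a coordinate of a Markov chain, find the pattern of the stationary probabilities, and sum these probabilities weighted by the age. Six infinite chains are treated in this way, and one of them has $2^{k-1}$ states of age $k$. In this paper, we obtain the same formulas without putting an age in the state. We start the stationary system at time $0$ and ask how long it takes to act on a packet that has yet to arrive.

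\subsection{Related Work}
With a controller, the AoAI is the ordinary AoI at the output of a queue with geometric service, up to the convention for counting slots. Tripathi, Talak, and Modiano \cite{tripathi} compute this average for First-Come First-Served (FCFS) and preemptive Last-Come First-Served (LCFS) queues with general service times. Their FCFS proof starts from the area formula for the average age and evaluates the correlation between an interarrival time and a system time, using the generating function of the latter and its derivative. Age distributions for the FCFS queue are found in \cite{kosta} by transforms and in \cite{zhang} by a chain that tracks ages. For preemptive memoryless servers, the additive form of the average age is familiar \cite{yates}. The AoA of the stable infinite queue also follows from the discrete-time Burke theorem \cite{hsu}.

For the scenario with both a buffer and a battery, the only earlier derivations we know use the three-dimensional chains of \cite{conf,source}. The later work \cite{scheduling} allows larger batteries but does not store data.

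The identity from which we start is not new. For the AoA, it is the classical equality in law of the backward and forward recurrence times of a stationary point process. For the AoI, Champati, Al-Zubaidy, and Gross \cite[Lemma~2]{champati} express the event that the age exceeds a threshold through the first packet generated in a time window. Closest to our argument, Cao \cite[Section~V-A]{cao} states the equality in law of the age and the forward delay for finite FCFS queues. There, a lower bound on the delay is formed from the time to the next arrival, the remaining work, and one service time, and is used to compare buffer sizes. A worst-case counterpart of the identity appears in real-time systems \cite{gunzel}.

We borrow two further devices. Data and energy are merged into one birth--death chain, as in \cite{zheng}, and a FCFS queue is described by the arrivals since its oldest packet, as in \cite{haji}. We prove what we need from these ideas, and no result of the cited papers is assumed.

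\subsection{Contributions}
For the Bernoulli model of \cite{source}, our contributions are as follows.
\begin{itemize}
\item We derive all four AoAI formulas (for a stable queue in the FCFS case) from one expression, $\overline{AI}=1/\lambda_1+\E[K]/\lambda_2$. Here $\lambda_1$ and $\lambda_2$ are the rates of data and of opportunities, and $K$ counts missing opportunities. The gain is greatest in the two hard cases: $\E[K]$ requires two geometric series under FCFS, and two probabilities of a geometric variable with a battery.
\item We derive the AoA formulas (for a stable queue when the queue is infinite) by conditioning on the backlog at time $0$.
\item We obtain the distribution of the packet ages in the stable FCFS queue directly in product form.
\end{itemize}

These results are Theorems 1--3 of \cite{source}, with the same numbering and with shorter expressions. Appendix~\ref{app:forms} checks that the expressions agree.

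\section{System Model}\label{sec:model}
Time is slotted. In slot $n$, a data packet is generated and received if $\Lambda_1(n)=1$, and an \emph{opportunity} arrives if $\Lambda_2(n)=1$. An opportunity is a permission or a unit of energy, depending on the scenario. All the variables $\Lambda_i(n)\in\{0,1\}$ are independent, with $\Pr(\Lambda_i(n)=1)=\lambda_i\in(0,1]$. An actuation consumes one packet and one opportunity. It takes place in every slot in which both are available, including those that have just arrived. We write $\bar\lambda_i=1-\lambda_i$ and
\begin{equation}\label{eq:notation}
x=\lambda_1\bar\lambda_2,\qquad y=\bar\lambda_1\lambda_2,\qquad
s=1-\bar\lambda_1\bar\lambda_2=\lambda_1+y=\lambda_2+x .
\end{equation}
Thus a slot brings only data with probability $x$, only an opportunity with probability $y$, and at least one of the two with probability $s$.

The \emph{backlog} $X(n)$ is the number of stored packets minus the number of stored energy units at the end of slot $n$. In each case below it is a birth--death chain. Its stationary distribution $\pi$ follows by balancing the flows between neighboring states.

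\subsection{A Geo/Geo/1 with a Controller}
Packets wait in an infinite queue, and a permission expires at the end of its slot. The actuator takes the oldest available packet under FCFS, and the newest one under LCFS. The backlog rises with probability $x$ and, if positive, falls with probability $y$. Since $y-x=\lambda_2-\lambda_1$, the queue is stable for $\lambda_1<\lambda_2$, and then
\begin{equation}\label{eq:piqueue}
\pi_j=(1-\rho)\rho^j\quad(j\ge0),\qquad \rho=x/y .
\end{equation}

\subsection{A Geo/Geo/1/1 with a Controller}
The buffer now holds one packet, which an arriving packet overwrites before any actuation in that slot. The backlog moves from $0$ to $1$ with probability $x$ and back with probability $\lambda_2$. Hence
\begin{equation}\label{eq:pibuffer}
(\pi_0,\pi_1)=(\lambda_2,x)/s .
\end{equation}

\subsection{A Geo/Geo/1/1 with a Battery}
The buffer is the same, and a battery can keep one unused opportunity for later slots. A packet and an energy unit are never both left at the end of a slot, so $X(n)\in\{-1,0,1\}$ determines both occupancies. The moves between $0$ and $1$ are unchanged. The backlog also moves from $0$ to $-1$ with probability $y$ and back with probability $x$. Hence $x\pi_0=\lambda_2\pi_1$ and $y\pi_0=x\pi_{-1}$, which give
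\begin{equation}\label{eq:pibattery}
(\pi_{-1},\pi_0,\pi_1)=(\lambda_2y,\ \lambda_2x,\ x^2)/\Delta,\qquad \Delta=x^2+\lambda_2(x+y).
\end{equation}
In this scenario we exclude $\lambda_1=\lambda_2=1$. There every age equals $1$, and both our expressions and those of \cite{source} contain $0/0$.

\section{Analytical Results}
As in \cite{source}, an average is an expectation in steady state. We therefore take the inputs and the backlog to be jointly stationary on $n\in\mathbb Z$, with $X(0)$ independent of the inputs after slot $0$. The queue has almost surely been empty at arbitrarily early times, so this process determines which packet is actuated in each slot. The ages defined below are thus stationary, and by the ergodic theorem their expectations are also their long-run time averages. A packet that arrives in slot $m$ has age $n-m+1$ at the end of slot $n$.

\subsection{Age of Actuation (AoA)}
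Let $a(n)$ be the last slot, no later than $n$, with an actuation. The AoA is $A(n)=n-a(n)+1$, and its average is denoted by $\bar A$.

\begin{theorem}\label{th:aoa}
In the model of Section~\ref{sec:model}, the average AoA takes the following values.
\begin{enumerate}[label=(\roman*)]
\item For the Geo/Geo/1 with $\lambda_1<\lambda_2$, under FCFS or LCFS,
\begin{equation}\label{eq:aoa1}
\bar A=\frac1{\lambda_1}.
\end{equation}
\item For the Geo/Geo/1/1 with a controller,
\begin{equation}\label{eq:aoa2}
\bar A=\frac1{\lambda_1}+\frac1{\lambda_2}-\frac1s .
\end{equation}
\item For the Geo/Geo/1/1 with a battery and $\lambda_1\lambda_2<1$,
\begin{equation}\label{eq:aoa3}
\bar A=\frac1{\lambda_1}+\frac{x^2}{\Delta}\left(\frac1{\lambda_2}+\frac1s-\frac1{\lambda_1}\right).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:wait} and~\ref{app:aoa}.
\end{proof}

\subsection{Age of Actuated Information (AoAI)}
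Let $u(n)$ be the latest arrival slot among the packets actuated by the end of slot $n$. The AoAI is $AI(n)=n-u(n)+1$, and its average is denoted by $\overline{AI}$.

\begin{theorem}\label{th:aoai}
In the model of Section~\ref{sec:model}, the average AoAI takes the following values.
\begin{enumerate}[label=(\roman*)]
\item For the Geo/Geo/1 under FCFS with $\lambda_1<\lambda_2$,
\begin{equation}\label{eq:aoai1}
\overline{AI}=\frac1{\lambda_1}+\frac1{\lambda_2}-1+\frac{\lambda_1^2\bar\lambda_2}{\lambda_2^2(\lambda_2-\lambda_1)} .
\end{equation}
\item For the Geo/Geo/1 under LCFS, stable or not, and for the Geo/Geo/1/1 with a controller,
\begin{equation}\label{eq:aoai2}
\overline{AI}=\frac1{\lambda_1}+\frac1{\lambda_2}-1 .
\end{equation}
\item For the Geo/Geo/1/1 with a battery and $\lambda_1\lambda_2<1$,
\begin{equation}\label{eq:aoai3}
\overline{AI}=\frac1{\lambda_1}+\frac{x^2}{\lambda_2\Delta}\left(1+\frac{xy}{s^2}\right).
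\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:wait} and~\ref{app:aoai}. The proof of (ii) also shows that the AoAI under LCFS has a steady state even when the backlog has none.
\end{proof}

Counting permissions also gives the ages of all the packets in the FCFS queue.

\begin{definition}[Queue State]
The \emph{queue state} is the set of the ages of the packets stored at the end of a slot.
\end{definition}

\begin{theorem}\label{th:state}
Consider the Geo/Geo/1 under FCFS with $\lambda_1<\lambda_2$. Let $C$ be a set of $l\ge1$ positive integers with maximum $h$. The stationary probability that the queue state equals $C$ is
\begin{equation}\label{eq:state}
\Gamma(h,l)=(1-\rho)\left(\frac{\lambda_1}{\bar\lambda_1}\right)^{l}\bar\lambda_2^{\,h}.
\end{equation}
In particular, it depends on $C$ only through the queue length $l$ and the head-of-line age $h$.
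\end{theorem}
\begin{proof}
See Appendix~\ref{app:state}.
\end{proof}

\section{The Relations Between the AoI, AoA, and AoAI}
The AoI is the age of the last packet received. It is geometric, with average $\bar I=1/\lambda_1$. Every formula in Theorems~\ref{th:aoa} and~\ref{th:aoai} begins with this term, so the metrics are easy to compare. The AoAI is at least as large as the other two in every slot, since a packet is actuated no earlier than it arrives. For the AoA, \eqref{eq:aoa1} gives $\bar A=\bar I$ in the stable infinite queue. Since $s\ge\lambda_2$, \eqref{eq:aoa2} gives $\bar A\ge\bar I$ for the single buffer with a controller.

With a battery, either order can occur. For $\lambda_2<1$, \eqref{eq:aoa3} shows that
\[
\bar A<\bar I\quad\Longleftrightarrow\quad \frac1{\lambda_1}>\frac1{\lambda_2}+\frac1s .
\]
For example, $\lambda_1=1/4$ and $\lambda_2=1/2$ give $s=5/8$, $x^2/\Delta=1/17$, and $\bar A=338/85<4=\bar I$. The ordering $\bar I\le\bar A$ stated in \cite[Section~IV-B]{source} therefore does not always hold with a battery. The theorems of that paper are unaffected, and its equation~(6) gives the same value $338/85$.

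\section{Conclusions}
In the Bernoulli actuation systems of \cite{source}, the average AoA and AoAI are the means of two waiting times. These means follow from the stationary backlog and from elementary facts about geometric variables. The resulting expressions separate the average AoI from the effect of waiting for permission or energy. For the stable FCFS queue, counting permissions also gives the joint distribution of the packet ages in product form.

\appendices

\section{Ages as Waiting Times}\label{app:wait}
Call a packet \emph{new} if it arrives after slot $0$. Let $T_A$ be the first slot $n\ge1$ with an actuation, and let $T_{AI}$ be the first slot in which a new packet is actuated. The following is the known identity discussed in the introduction (cf.\ \cite{champati,cao}).

\begin{lemma}\label{lem:wait}
In steady state, $A(0)$ is distributed as $T_A$, and $AI(0)$ is distributed as $T_{AI}$.
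\end{lemma}
\begin{proof}
For every $k\ge0$, we have $\{AI(k)>k\}=\{u(k)\le0\}=\{T_{AI}>k\}$, and $AI(k)$ is distributed as $AI(0)$. For the AoA, replace $u$ by $a$.
\end{proof}

Below, $G$ is the first slot $n\ge1$ with a data arrival. It is geometric with mean $1/\lambda_1$.

\section{Proof of Theorem~\ref{th:aoa}}\label{app:aoa}
By Lemma~\ref{lem:wait}, $\bar A=\E[T_A]$. We condition on $X(0)$. Let $F$ be the first slot $n\ge1$ in which an opportunity arrives. If $X(0)\ge1$, then in every scenario $T_A=F$, with mean $1/\lambda_2$.

\subsection{Proof of Theorem~\ref{th:aoa}(i) and (ii)}
If $X(0)=0$, then $T_A$ is the first slot from $G$ onward with a permission, and its mean is $1/\lambda_1-1+1/\lambda_2$. Therefore
\[
\bar A=\frac1{\lambda_2}+\pi_0\frac{\bar\lambda_1}{\lambda_1}.
\]
In the infinite queue, $\pi_0=(\lambda_2-\lambda_1)/y$ by \eqref{eq:piqueue}, so the last term is $1/\lambda_1-1/\lambda_2$. In the single buffer, $\pi_0=\lambda_2/s$ by \eqref{eq:pibuffer}, so it is $y/(\lambda_1s)=1/\lambda_1-1/s$. \qed

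\subsection{Proof of Theorem~\ref{th:aoa}(iii)}
If $X(0)=-1$, then $T_A=G$. If $X(0)=0$, then $T_A=\max\{F,G\}=F+G-\min\{F,G\}$, where the minimum is geometric with mean $1/s$. Therefore
\[
\bar A=\frac1{\lambda_1}+\pi_1\left(\frac1{\lambda_2}-\frac1{\lambda_1}\right)+\pi_0\left(\frac1{\lambda_2}-\frac1s\right).
\]
The last term is $x\pi_0/(\lambda_2s)=\pi_1/s$, and $\pi_1=x^2/\Delta$ by \eqref{eq:pibattery}. \qed

\section{Proof of Theorem~\ref{th:aoai}}\label{app:aoai}
Let $M$ be the number of opportunities that arrive in slots $1,\dots,G-1$. Among the slots in which something arrives, each brings only an opportunity with probability $y/s$, and brings data otherwise. Thus
\begin{equation}\label{eq:M}
\Pr(M=m)=\frac{\lambda_1}{s}\left(\frac ys\right)^m,\qquad m\ge0 .
\end{equation}
Conditioning on $G$ does not affect $X(0)$ or the opportunities after slot $0$. Hence $X(0),M,\Lambda_2(G),\Lambda_2(G+1),\dots$ are independent, and each $\Lambda_2(G+i)$ is Bernoulli with mean $\lambda_2$.

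Let $K$ be the number of opportunities that must still arrive after slot $G$ for a new packet to be actuated, with $K=0$ if this happens in slot $G$. In each scenario, we will see that $K$ is a function of $X(0)$, $M$, and $\Lambda_2(G)$. So $T_{AI}-G$ is a sum of $K$ geometric gaps of mean $1/\lambda_2$, and these gaps are independent of $K$. Lemma~\ref{lem:wait} then gives
\begin{equation}\label{eq:master}
\overline{AI}=\frac1{\lambda_1}+\frac{\E[K]}{\lambda_2}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:aoai}(i)}
The first new packet finds $(X(0)-M)^+$ packets ahead of it, where $t^+=\max\{t,0\}$. Each of them needs one permission, and so does the packet itself. Hence
\[
K=(X(0)-M)^++1-\Lambda_2(G).
\]
By \eqref{eq:piqueue}, $\Pr(X(0)\ge j)=\rho^j$. By \eqref{eq:M}, $\E[\rho^M]=\lambda_1/(s-\rho y)=\lambda_1/\lambda_2$. It follows that
\[
\E[K]=\bar\lambda_2+\sum_{j\ge1}\Pr(X(0)\ge M+j)
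=\bar\lambda_2+\frac{\lambda_1}{\lambda_2}\sum_{j\ge1}\rho^j
=\bar\lambda_2+\frac{\lambda_1}{\lambda_2}\cdot\frac{x}{\lambda_2-\lambda_1}.
\]
Now \eqref{eq:master} gives \eqref{eq:aoai1}. \qed

\subsection{Proof of Theorem~\ref{th:aoai}(ii)}
In both systems, whenever a permission arrives, the latest packet received is actuated unless it has been actuated already. So $u(n)$ is the last data arrival slot at or before the last permission up to slot $n$, whatever the backlog. The two systems thus share one stationary AoAI process, and it suffices to treat the single buffer. There, the first permission from slot $G$ onward actuates a new packet. Hence $K=1-\Lambda_2(G)$ and $\E[K]=\bar\lambda_2$, and \eqref{eq:master} gives \eqref{eq:aoai2}. \qed

\subsection{Proof of Theorem~\ref{th:aoai}(iii)}
The first new packet overwrites any stored packet, so only one unit of energy is needed. No data arrive in slots $1,\dots,G-1$, and therefore $X(G-1)=\max\{X(0)-M,-1\}$. The battery is thus empty just before slot $G$ exactly when $M\le X(0)$. Hence
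\[
K=(1-\Lambda_2(G))\,\mathbf 1\{M\le X(0)\}.
\]
Since $X(0)\le1$, only $M=0$ and $M=1$ contribute, and \eqref{eq:M} gives
\[
\E[K]=\frac xs\left(\pi_0+\pi_1+\frac ys\,\pi_1\right)=\pi_1\left(1+\frac{xy}{s^2}\right).
\]
The second equality uses $x(\pi_0+\pi_1)=(\lambda_2+x)\pi_1=s\pi_1$. With $\pi_1=x^2/\Delta$, \eqref{eq:master} gives \eqref{eq:aoai3}. \qed

\section{Proof of Theorem~\ref{th:state}}\label{app:state}
Observe the queue at the end of slot $h$, and let $N$ be the number of permissions in slots $1,\dots,h$. A packet of age $h$ arrived in slot $1$ and found $X(0)$ packets ahead of it. No permission is wasted while it is stored, so it is at the head of the queue exactly when $N=X(0)$. In that case all later packets are still stored. The state therefore equals $C$ if and only if
\begin{enumerate}[label=(\alph*)]
\item the data arrivals in slots $1,\dots,h$ occur exactly in the slots $h+1-i$ with $i\in C$, and
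\item $X(0)=N$.
\end{enumerate}
These events are independent. The first has probability $\lambda_1^l\bar\lambda_1^{h-l}$. Since $N$ is binomial and independent of $X(0)$, the second has probability
\[
(1-\rho)\E[\rho^N]=(1-\rho)(\bar\lambda_2+\lambda_2\rho)^h=(1-\rho)(\bar\lambda_2/\bar\lambda_1)^h .
\]
The product of the two probabilities is \eqref{eq:state}. \qed

\section{Agreement with the Original Expressions}\label{app:forms}
The proofs are complete, and this appendix only expands our formulas into the forms printed in \cite{source}. Formulas \eqref{eq:aoa1} and \eqref{eq:aoai2} are already in those forms. We abbreviate $p=\lambda_1$, $q=\lambda_2$, and $c=1-q$, so that
\[
x=cp,\qquad s=q+cp,\qquad \Delta=q^2+q(c-q)p+c^2p^2 .
\]
This $\Delta$ is the quadratic factor in the denominators of \cite[(6) and (10)]{source}.

\subsection{The Average AoA}
Multiplying \eqref{eq:aoa2} by $pqs$ gives $(p+q)s-pq=q^2+c(p^2+pq)$. Multiplying \eqref{eq:aoa3} by $pqs\Delta$ gives the sum of
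\begin{align*}
qs\Delta&=q^4+q^3(2c-q)p+q^2c(2c-q)p^2+qc^3p^3,\\
x^2(ps+pq-qs)&=-q^2c^2p^2+qc^2(2-c)p^3+c^3p^4,
\end{align*}
which is
\[
q^4+q^3(2-3q)p+q^2c(1-2q)p^2+2qc^2p^3+c^3p^4 .
\]
After changing the signs of the numerators and denominators, we obtain \cite[(5) and (6)]{source}.

\subsection{The Average AoAI}
Multiplying \eqref{eq:aoai1} by $pq^2(q-p)$ gives
\[
(q^2+pqc)(q-p)+cp^3=q^3(1-p)-cp^2(q-p),
\]
and the same change of signs yields \cite[(8)]{source}. Multiplying \eqref{eq:aoai3} by $pqs^2\Delta$, the denominator of \cite[(10)]{source}, gives the sum of
\begin{align*}
qs^2\Delta&=q^5+q^4(3c-q)p+2q^3c(2c-q)p^2+q^2c^2(3c-q)p^3+qc^4p^4,\\
px^2(s^2+xy)&=q^2c^2p^3+3qc^3p^4+c^3(c-q)p^5 .
\end{align*}
This sum is the numerator of \cite[(10)]{source}, namely
\[
q^5+q^4(3-4q)p+2q^3c(2-3q)p^2+4q^2c^3p^3+qc^3(4-q)p^4+c^3(1-2q)p^5 .
\]

\subsection{The Queue State}
Put $w=pq$ and $z=(1-p)c$. The three terms of \cite[(12)]{source} combine into
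\[
\sum_{i=0}^{l-1}\sum_{j=0}^{h-l}\binom{l-1}{i}\binom{h-l}{j}w^ix^{l-1-i}y^jz^{h-l-j}f_{i+j}.
\]
Here $f_k=(1-\rho)\rho^k(x+w\rho)$ for $k\ge1$, and we write $f_0$ for the constant $\Gamma_1=(1-\rho)(x+wz\rho+wy\rho^2)/(1-w)$ of that paper. From $x=\rho y$ we get
\[
x+w\rho=q\rho,\qquad z+y\rho=c,\qquad x+wz\rho+wy\rho^2=\rho(y+wc)=q\rho(1-w).
\]
Hence $f_k=(1-\rho)q\rho^{k+1}$ for all $k\ge0$. By the binomial theorem, the double sum equals
\[
(1-\rho)\,q\rho\,(x+w\rho)^{l-1}(z+y\rho)^{h-l}=(1-\rho)(q\rho)^lc^{h-l}.
\]
This is \eqref{eq:state}, because $q\rho=cp/(1-p)$.

\end{document}
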